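# Direct and Two-Stage Robust Methods for Normal Mean and Covariance Structure Analysis in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

An analysis of means and covariances can be protected against outliers in two ways. A direct method is built for the model at hand. A two-stage method first cleans the data without reference to the model, and then applies a classical analysis. We determine, up to logarithmic factors, what each approach can achieve for normal data.

A sample has $n$ cases on $p$ variables, and up to $k$ cases may be replaced arbitrarily. The aim is to reproduce, at every mean and covariance matrix, the sampling distributions of a clean sample of size $m$, where $m/n$ is bounded away from one. For any $K$ statistics named in advance, a randomized direct method reproduces all their distribution functions within a constant multiple of $\sqrt m\{k\log(en/k)+\log K\}/n$. This bound is free of $p$ and needs no regularity of the statistics. For a first stage that must serve all statistics, the smallest possible error is
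$$\min\{1,\ km/n,\ (k+p\sqrt k)\sqrt m/n\},$$
up to constants and a logarithmic factor in the last term.

Thus, with $m$ proportional to $n$, direct methods tolerate nearly $\sqrt n$ outliers in every dimension. But once $p\ge\sqrt n(\log n)^{3/2}$, every first stage allows a single outlier to distort some statistic by a constant amount. The procedures search over subsets of cases and are not claimed to be computationally efficient.

KEY WORDS: Outliers; Two-stage procedures; Robust tests; Rotation; Total variation; High dimension.

## 1 Introduction

Inference for a structural model $\mu=\mu(\theta)$, $\Sigma=\Sigma(\theta)$ rests on the sampling distributions of parameter estimates and statistics of fit. Under normality much is known about these distributions, and they can always be simulated. A few bad cases can make all of this knowledge inapplicable. A user of robust methods would like to get it back, so that tests again have their stated levels and intervals their stated coverage.

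Yuan and Bentler (1995) compared two ways of doing so. One estimates the structured parameter by robust equations written for the model. The other computes an unstructured robust covariance matrix and fits the model to it. They showed that the two have the same asymptotic efficiency for elliptical populations, under a mild condition on the structure. They favored the second in practice, because one preliminary computation lets standard programs handle any model. They also noted that applications are usually high dimensional, and that test levels may be inaccurate in moderate samples. Their equivalence, however, is for fixed $p$ and uncontaminated data. It leaves open how many outliers each approach can absorb while inference stays calibrated, and whether the answers agree when $p$ is large.

Later work treats particular problems. In regular models of fixed dimension, about $\sqrt n$ outliers is the critical number for tests and intervals (Rieder 1994). Chen, Gao and Ren (2018) obtained minimax rates for estimating covariance matrices under contamination, but a rate of estimation does not give the distribution of a test statistic. For testing a zero mean with known covariance, the results of Narayanan (2022) and Canonne et al. (2023) imply that about $\sqrt n$ outliers can be tolerated in any dimension with essentially no increase in sample size. Diakonikolas and Kane (2021) showed that a constant fraction of outliers raises the sample size needed to test $\Sigma=I$ from order $p$ to order $p^2$. For an arbitrary statistic in arbitrary dimension, the only guarantee we know is elementary: a random subsample of size $m$ avoids all $k$ outliers with probability at least $1-km/n$. When $m$ is proportional to $n$, this error does not vanish even for one outlier.

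This paper answers both questions for normal populations. Every statistic can be protected against nearly $\sqrt n$ outliers, whatever the dimension. A first stage that does not know the statistic can protect against only about $\min(\sqrt n,n/p^2)$.

Several of our tools are borrowed. Rotating a normal sample is a familiar way of conditioning on its sufficient statistic (Langsrud 2005; Dharamshi et al. 2025). Ghazi et al. (2023) and Iverson, Kamath and Mouzakis (2025) used random combinations of cases to generate a normal observation under differential privacy. Choosing a subset that is stable under deletion is the resilience principle of Steinhardt, Charikar and Valiant (2018). Our dimension-free stability bound adapts an argument of Klartag and Regev (2011) on random subspaces. The lower bound for two-stage methods develops the tracing method of Dwork et al. (2015), with the inverse Wishart prior used for private estimation by Narayanan (2023) and Portella and Harvey (2024).

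The following notation is used. Cases are the rows of a data matrix $x$, and $x_J$ consists of the rows in $J$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\langle A,B\rangle=\mathrm{tr}(A^TB)$. The group of $l\times l$ orthogonal matrices that fix the vector of ones is $\mathcal O_l$. We write
$$\lambda=k\log(en/k),\qquad L=\log n,$$
so that $\lambda\ge\max(k,L)$ for $1\le k\le n$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in the lower bounds, and in the upper bounds they depend only on the number $\gamma$ below.

Section 2 treats the direct method and Section 3 the two-stage method. Section 4 gives the consequences for tests, and Section 5 an example. The theorems are proved in the appendix.

## 2 Direct method

### 2.1 Distortion of sampling distributions

We need the following assumptions throughout.

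**Assumptions 2:**

2.1. The rows of the $n\times p$ matrix $X$ are independent $N_p(\mu,\Sigma)$, with $\mu$ and $\Sigma>0$ unknown.

2.2. The observed matrix $X'$ differs from $X$ in at most $k$ rows. The positions and values of these rows may depend on $X$, $\mu$ and $\Sigma$. The bound $k$ is known.

2.3. $n\ge3$, $1\le k\le n$ and $1\le m\le(1-\gamma)n$, for a fixed $\gamma\in(0,1)$.

No relation between $p$ and $n$ is assumed.

A *cleaning* is a rule, possibly randomized, that turns $X'$ into an $m\times p$ matrix $Y$. Its randomization is independent of $(X,X')$. Let $Y^\circ$ be a clean sample of size $m$ from $N_p(\mu,\Sigma)$. For a family $\mathcal T$ of real Borel statistics of $m$ cases, the *distortion* of the cleaning is
$$\sup_{\mu,\Sigma,X'}\ \sup_{T\in\mathcal T}\ \sup_z\ \big|P\{T(Y)\le z\}-P\{T(Y^\circ)\le z\}\big|. \tag{2.1}$$
Let $\Delta(\mathcal T)$ be the infimum of (2.1) over all cleanings.

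We call a cleaning *direct* when it is designed for a given finite family $\mathcal T$, such as the estimates and fit statistics of one model. The supremum in (2.1) includes parameters at which that model is false, so it controls power as well as level.

### 2.2 Rotating a stable subset

For a matrix $x$ with $l\ge m$ rows, let $Q_x$ be the distribution of the first $m$ rows of $Ox$, where $O$ is uniform on $\mathcal O_l$. If $x$ is a clean normal sample, so is $Ox$. Hence the average of $Q_x$ over clean samples is the law of $Y^\circ$.

Suppose $k\le\gamma n/4$, and let $d$ be a pseudometric on data matrices with at least $m$ rows. Our procedure has two steps.

(a) Among sets $J$ of $n-k$ cases, choose $\hat J$ to minimize
$$\rho(J)=\max\{d(X'_J,X'_I):\ I\subset J,\ |I|=n-2k\}, \tag{2.2}$$
breaking ties at random.

(b) Draw $Y$ from $Q_{X'_{\hat J}}$.

For the direct method we take
$$d(x,x')=\max_{T\in\mathcal T}\ \sup_z|Q_x(T\le z)-Q_{x'}(T\le z)|. \tag{2.3}$$
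Cases are then judged by their influence on the distributions of the statistics of interest.

**Theorem 2.1.** *Under assumptions 2.1 to 2.3, every family $\mathcal T$ of $K$ statistics satisfies*
$$\Delta(\mathcal T)\le C\,\frac{\sqrt m}{n}\Big\{k\log\frac{en}{k}+\log K\Big\}. \tag{2.4}$$
*When $k\le\gamma n/4$, this bound holds for steps (a) and (b) with the distance (2.3).*

The statistics need not be smooth or have limiting distributions. The structure may be unidentified, its parameter may lie on a boundary, and $p$ may exceed $n$. Apart from logarithms, (2.4) replaces the factor $m$ in the subsampling bound by $\sqrt m$. The next theorem shows that no further improvement is possible in general.

**Theorem 2.2.** *Under assumptions 2.1 to 2.3, if $\mathcal T$ contains the sample mean of the first variable, then*
$$\Delta(\mathcal T)\ge c\min\Big\{1,\ \frac{k\sqrt m}{n\sqrt{\log n}}\Big\}.$$

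## 3 A two-stage method

The first stage of a two-stage method does not know which analysis will follow. We therefore judge it by (2.1) with $\mathcal T$ the family of all statistics, and denote the infimum by $\Delta_{\rm all}$. The distortion is now the largest total variation distance between the laws of $Y$ and $Y^\circ$. So $\Delta_{\rm all}$ is the deficiency, in the sense of Le Cam (1964), of the contaminated sample relative to a clean one.

This formulation includes a first stage that returns only a mean vector and a covariance matrix, to be treated as those of $m$ normal cases. By sufficiency, a sample can be generated from such a pair without increasing the total variation error.

For a matrix $x$ with $l$ rows, put $\tilde x_i=(1,x_i^T)^T$, and let $M(x)=l^{-1}\sum_i\tilde x_i\tilde x_i^T$ be the augmented moment matrix. Define
$$d(x,x')=\big\|\log\{M(x)^{-1/2}M(x')M(x)^{-1/2}\}\big\|_F. \tag{3.1}$$
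This is the usual affine invariant metric on positive definite matrices. A singular moment matrix is put at infinite distance from all others. With (3.1), steps (a) and (b) give an affine equivariant cleaning that does not involve the model.

**Theorem 3.1.** *Under assumptions 2.1 to 2.3,*
$$\Delta_{\rm all}\le C\min\Big\{1,\ \frac{km}{n},\ \frac{\sqrt m}{n}\Big(k\log\frac{en}{k}+p\sqrt k\Big)\Big\}. \tag{3.2}$$
*The second bound holds for a random subsample. When $k\le\gamma n/4$, the third holds for steps (a) and (b) with the distance (3.1).*

The term $p\sqrt k$ has no counterpart in (2.4), and no first stage can avoid it.

**Theorem 3.2.** *Under assumptions 2.1 to 2.3,*
$$\Delta_{\rm all}\ge c\min\Big\{1,\ \frac{km}{n},\ \frac{\sqrt m\,(k+p\sqrt k)}{n(\log n)^{3/2}}\Big\}. \tag{3.3}$$
*When $p^2\ge k$, this remains true if the positions and values of the outliers are not allowed to depend on $X$.*

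The reason is as follows. To reproduce the covariance matrix, the output must be correlated with the individual input cases, and this correlation accumulates over about $p^2/2$ coordinates. An outlier that looks like an ordinary case receives the same treatment, and so leaves a detectable trace in $Y$.

The results can also be read as effective sample sizes. Ignoring constants and logarithms, the largest $m$ at which a small fixed distortion can be guaranteed is
$$\min\Big\{n,\ \frac{n^2}{k^2}\Big\}\qquad\text{and}\qquad\min\Big\{n,\ \frac nk+\frac{n^2}{k^2+kp^2}\Big\}$$
for an arbitrary named statistic and for a two-stage method, respectively. The two agree when $p^2\le k$. When $p^2\ge n$, the second is of order $n/k$, which random subsampling already attains.

## 4 Test

Let $\Delta$ be the distortion of a cleaning for $\mathcal T$. If $T\in\mathcal T$, the test that rejects when $T(Y)>z$ has a power function within $\Delta$ of that of the same test on $m$ clean cases. This holds for every critical value and every contamination. If the lower and upper limits of a confidence interval are in $\mathcal T$, its coverage changes by at most $2\Delta$.

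The following corollary is immediate from the theorems.

**Corollary 4.1.** *Under assumptions 2.1 to 2.3, let $m=\lfloor(1-\gamma)n\rfloor$ and $n\to\infty$, with $p$, $k$ and $\mathcal T$ depending on $n$.*

*(i) If $k\log n+\log K=o(\sqrt n)$, then $\Delta(\mathcal T)\to0$, whatever $p$ may be.*

*(ii) If $k\log n+p\sqrt k=o(\sqrt n)$, then $\Delta_{\rm all}\to0$.*

*(iii) If $k+p\sqrt k\ge\sqrt n(\log n)^{3/2}$, then $\Delta_{\rm all}$ is bounded away from zero.*

Parts (i) and (ii) hold for every fixed $\gamma$, so they also hold when $\gamma$ tends to zero slowly enough. In these cases the protection costs a vanishing fraction of the sample.

## 5 An Example

Consider a confirmatory factor model $\Sigma=\Lambda\Phi\Lambda^T+\Psi$ with $p=\lfloor n/10\rfloor$ variables, and take $m=\lfloor0.9n\rfloor$. Let $\mathcal T$ contain the likelihood ratio statistic, all parameter estimates and their confidence limits, and all modification indices. Any measurable convention may be used for improper or nonunique solutions. Then $K=O(p^2)$.

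With as many as $n^{0.4}$ arbitrary outliers, Theorem 2.1 reproduces the clean-sample distribution of each of these statistics within $O(n^{-0.1}\log n)$. The chi-square approximation need not be valid at this dimension. But any critical value that is correct for $m$ clean cases remains asymptotically correct, and the power is preserved too.

For the same $p$ and $m$, Theorem 3.2 gives $\Delta_{\rm all}\ge c$ already at $k=1$. Thus no first stage can offer the same assurance for all later analyses.

## 6 Discussion

Direct and two-stage methods can have equal asymptotic efficiency and still differ greatly in the contamination they can absorb. The difference comes from asking one data set to serve every analysis. By (2.4), a long list of analyses can be served at little cost, provided it is specified before the data are cleaned.

Theorem 3.2 is a worst-case statement. The distorted statistic depends on the first stage, the population and the outliers. The theorem does not say that a particular robust test of a particular model must fail.

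Our results have three limitations. The good cases are normal, and the rotation argument does not cover independent cases from other elliptical distributions. Step (a) searches over subsets, so an efficient algorithm is still needed for large $k$. Finally, logarithmic gaps remain between the bounds, and the dependence on $K$ in (2.4) is not claimed to be sharp.

## 7 Appendix

The first lemma is used for both upper bounds.

**Lemma A.1.** *If $d(X_J,X)\le\eta$ for every $J$ of size $n-k$ or $n-2k$, then $d(X'_{\hat J},X)\le3\eta$.*

*Proof.* Let $J_0$ be a set of $n-k$ unaltered rows. Then $\rho(\hat J)\le\rho(J_0)\le2\eta$. The set $\hat J\cap J_0$ contains a set $I$ of size $n-2k$, and $X'_I=X_I$. So $d(X'_{\hat J},X)\le\rho(\hat J)+\eta$. ∎

The next two lemmas follow the method of Klartag and Regev (2011), with the vertices of a regular simplex in place of orthogonal vectors. We use the inequality of Beckner (1992): for the uniform probability measure on a sphere, a spherical harmonic $f$ of degree $j$ satisfies $\|f\|_r\le(r-1)^{j/2}\|f\|_2$ for $r\ge2$.

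**Lemma A.2.** *Let $(u,v)$ be a uniformly distributed pair of unit vectors in $\mathbb R^N$ with $u^Tv=-1/N$. If $0\le f\le e^t$, $Ef(u)=1$ and $1\le t\le cN$, then*
$$\mathrm{var}\,E\{f(u)\mid v\}\le Ct^2/N^2.$$

*Proof.* Expand $f=\sum_jf_j$ in spherical harmonics, and put $\alpha=-1/N$. By the Funk–Hecke formula, the variance is $\sum_{j\ge1}G_j^2\|f_j\|_2^2$, where
$$G_j=E\big(\alpha+\mathrm i\sqrt{1-\alpha^2}\,\zeta\big)^j$$
and $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$. We have $G_1=-1/N$ and
$$|G_j|\le\beta_j:=E\{\alpha^2+(1-\alpha^2)\zeta^2\}^{j/2}\le(Cj/N)^{j/2}.$$
The sequence $\beta_j$ is nonincreasing.

The inequalities of Hölder and Beckner give
$$\|f_j\|_2^2=E(ff_j)\le e^{t/r}(r-1)^{j/2}\|f_j\|_2.$$
Taking $r=2+2t/j$ yields $\|f_j\|_2^2\le\{e(1+2t/j)\}^j$.

Let $j_0=\lceil t\rceil+1$, so that $2\le j_0\le3t$. The term $j=1$ of the variance is at most $Ct/N^2$. Each term with $2\le j\le j_0$ is at most $(Ct/N)^j$. Since $\|f\|_2^2\le e^t$, the remaining terms sum to at most $\beta_{j_0}^2e^t\le(Ct/N)^{j_0}$. The total is at most $Ct^2/N^2$ when $c$ is small. ∎

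We shall use a property of a uniform $O\in\mathcal O_l$. Given any $i$ of its rows, the others are distributed as $O'W$. Here $O'$ is uniform on $\mathcal O_{l-i}$, and $W$ has orthonormal rows and is determined by the given rows. This holds because two elements of $\mathcal O_l$ that share those rows differ by an element of $\mathcal O_{l-i}$ acting on the others.

**Lemma A.3.** *Let $m+\gamma n/2\le l\le n$ and $s=\sqrt m/n$. Let $O$ be uniform on $\mathcal O_l$, with rows $o_1,\ldots,o_l$. For a function $\varphi=\varphi(o_1,\ldots,o_m)$ with values in $[0,1]$, put $g=E(\varphi\mid o_l)-E\varphi$. Then $E\exp(c|g|/s)\le2$.*

*Proof.* Let $t\ge1$, and let $A$ be an event determined by $o_l$ with $P(A)\ge e^{-t}$. We claim that
$$|E(\varphi\mid A)-E\varphi|\le Cst. \tag{A.1}$$
This is trivial unless $st$ is small, so we may assume that $t/n$ is small.

Consider the martingale $D_i=P(A\mid o_1,\ldots,o_i)/P(A)$, $0\le i\le m$. Fix $i<m$, condition on the first $i$ rows, and write the others as $O'W$. After centering and normalization, the last and first rows of $O'$ form a pair as in Lemma A.2, with $N=l-i-1\ge\gamma n/2$. If $|D_i-1|\le1/2$, the function $f=1_A/P(A\mid o_1,\ldots,o_i)$ has conditional mean one and is at most $e^{2t}$. Also $D_{i+1}/D_i=E(f\mid o_1,\ldots,o_{i+1})$. Hence
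$$\mathrm{var}(D_{i+1}\mid o_1,\ldots,o_i)\le Ct^2/n^2\qquad\text{when }|D_i-1|\le1/2.$$

Let $D^*$ be the martingale stopped at the first time that $|D_i-1|>1/2$, or at $m$ if there is no such time. Then $E(D^*-1)^2\le Cs^2t^2$, and
$$|E\{\varphi(D_m-1)\}|\le E(1-D_m)_+\le E|D^*-1|+P(|D^*-1|>1/2)\le Cst.$$
This is (A.1).

Applying (A.1) to the events $\{g>Cst\}$ and $\{g<-Cst\}$ shows that each has probability less than $e^{-t}$. Integrating these tail bounds proves the lemma. ∎

**Proof of Theorem 2.1:** The bound is trivial if $k>\gamma n/4$, so assume otherwise. Fix any $n\times p$ matrix $x$ and any Borel set $A$ of $m\times p$ matrices. Let $O$ be uniform on $\mathcal O_n$, and let $\varphi$ indicate that the first $m$ rows of $Ox$ lie in $A$.

Reveal the rows $o_n,o_{n-1},\ldots$ one at a time. The conditional expectation of $\varphi$ starts at $Q_x(A)$. After $j\le2k$ steps it equals $Q_{(Ox)_J}(A)$, where $J=\{1,\ldots,n-j\}$. Given the rows already revealed, each increment has the form of $g$ in Lemma A.3. Therefore
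$$E\exp\{c\,|Q_{(Ox)_J}(A)-Q_x(A)|/s\}\le2^j. \tag{A.2}$$
By exchangeability of the rows, (A.2) holds for every $J$ of size $n-j$.

For each $T\in\mathcal T$, let $z_1,\ldots,z_{n-1}$ be its quantiles of orders $1/n,\ldots,(n-1)/n$ under $Q_x$. Apply (A.2) to the sets $\{T\le z_i\}$ and $\{T<z_i\}$, and to all $J$ of size $n-k$ or $n-2k$. There are at most $4nKe^{2\lambda}$ combinations. By Markov's inequality, with probability at least $1-1/n$ all the differences are at most $Cs(\lambda+\log K)$. Monotonicity extends the bound from the quantiles to every $z$, at an additional cost of $1/n$. Thus, with probability at least $1-1/n$,
$$d((Ox)_J,Ox)\le\eta:=Cs(\lambda+\log K)\qquad\text{for all these }J,$$
where we have used $Q_{Ox}=Q_x$.

This holds for every $x$, and $OX$ has the same law as $X$. So the hypothesis of Lemma A.1 holds with probability at least $1-1/n$. On that event,
$$|P\{T(Y)\le z\mid X,X'\}-Q_X(T\le z)|\le3\eta$$
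for all $T\in\mathcal T$ and all $z$. Since $EQ_X(T\le z)=P\{T(Y^\circ)\le z\}$, the distortion is at most $3\eta+1/n$. ∎

**Proof of Theorem 2.2:** Let $T$ be the first sample mean, and fix a cleaning with distortion $\Delta$. Take $\Sigma=I$ and $\mu=(u,0,\ldots,0)^T$. Put $\psi(x)=P\{T(Y)>0\mid X'=x\}$, and let $F$ be the standard normal distribution function. Under every permitted contamination, $E_u\psi(X')$ is within $\Delta$ of $F(u\sqrt m)$.

Divide the cases into at most $2n/k$ blocks of size at most $k$. Fixing the values in one block is a permitted contamination. So the conditional expectation of $\psi(X)$ given a block is within $\Delta$ of $F(u\sqrt m)$. Summing over the blocks,
$$\Big|\frac{d}{du}E_u\psi(X)\Big|=\Big|E_u\Big\{\psi(X)\sum_i(X_{i1}-u)\Big\}\Big|\le\frac{2n}{k}\,\Delta\sqrt k.$$
Integration over $0\le u\le m^{-1/2}$ gives $F(1)-1/2-2\Delta\le2n\Delta/\sqrt{km}$. Hence
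$$\Delta\ge c\min\{1,\sqrt{km}/n\}. \tag{A.3}$$
This proves the theorem when $k\le2L$, and also when $n$ is bounded.

For $k>2L$, take $u=k/(5n)$. Samples at the parameters $0$ and $u$ can be coupled so that their rows differ independently, each with probability at most $k/(10n)$. More than $k$ rows differ with probability at most $(e/10)^k\le n^{-2}$. Contaminate the first sample by replacing it with the second whenever at most $k$ rows differ. Then
$$F(u\sqrt m)-1/2\le2\Delta+n^{-2}.$$
So $\Delta\ge c\min(1,k\sqrt m/n)$ for large $n$. ∎

Two further lemmas are needed for Section 3.

**Lemma A.4.** *Let $G$ be an $l\times q$ standard normal matrix with rows $g_i$, and let $E_l=\sum_i(\tilde g_i\tilde g_i^T-I)$. For $t\ge2$, each of the bounds*
$$\|E_l\|_F\le C(q\sqrt l+\sqrt{lt}+t), \tag{A.4}$$
$$\|E_l\|\le C\{\sqrt{l(q+t)}+q+t\} \tag{A.5}$$
*holds with probability at least $1-3e^{-t}$. If $l\ge40q$, then $E\|(G^TG/l)^{-1}\|^8\le C$.*

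*Proof.* The off-diagonal block $\sum_ig_i$ has norm at most $\sqrt l(\sqrt q+\sqrt{2t})$, except with probability $e^{-t}$. It remains to treat the block $G^TG-lI$. For this block, (A.5) is Theorem 4.6.1 of Vershynin (2018).

For (A.4), let $f(G)=\|G^TG-lI\|_F$, so that $Ef^2=lq(q+1)$. Put $b=\sqrt l+\sqrt q+\sqrt{2t}$. The convex set $\{\|G\|\le b\}$ has probability at least $1-e^{-t}\ge3/4$, and $f$ is $2b$-Lipschitz on it. Composing $f$ with the projection onto this set gives a $2b$-Lipschitz function with median at most $2(Ef^2)^{1/2}$. Gaussian concentration now gives $f\le2(Ef^2)^{1/2}+2b\sqrt{2t}$, except with probability $2e^{-t}$.

The last assertion is an inverse chi-square moment when $q=1$. For $q\ge2$ it follows by integrating the bound
$$P\Big\{\|(G^TG)^{-1}\|^{1/2}\ge\frac{e\sqrt l\,z}{l-q+1}\Big\}\le z^{-(l-q+1)}$$
of Halko, Martinsson and Tropp (2011, Proposition A.3). ∎

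**Lemma A.5.** *Let $x$ and $x'$ both have $h$ rows, where $m+\gamma n/2\le h\le n$, and let $p\le cn$. If their moment matrices are nonsingular and the distance (3.1) is at most one, then the total variation distance between $Q_x$ and $Q_{x'}$ is at most $C\sqrt m\,d(x,x')$.*

*Proof.* The group $\mathcal O_h$ is transitive on the data matrices with a given moment matrix $M$. So $Q_x$ is the conditional law of the first $m$ of $h$ normal cases, given that their moment matrix is $M=M(x)$. Dividing the normal–Wishart densities shows that its density is
$$c_{h,m,p}\,\frac{\det(M-A)^a}{\det(M)^b}\,1\{M-A>0\},\qquad A=\frac1h\sum_{i=1}^m\tilde y_i\tilde y_i^T,$$
where $a=(h-m-p-2)/2$ and $b=(h-p-2)/2$. By affine equivariance the formula holds at every nonsingular $M$.

Move $M$ along the segment from $M(x)$ to $M(x')$. Since $a>2$, the density is twice continuously differentiable along the segment, and its support is bounded. The Fisher information $\mathcal I$ is therefore minus the expected second derivative of the log density.

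At any point of the segment, an affine change of variables makes $M=I$. The direction $H$ of the segment then satisfies $\|H\|_F\le Cd(x,x')$. With $R=(I-A)^{-1}$,
$$\mathcal I=aE\,\mathrm{tr}(RHRH)-b\,\mathrm{tr}H^2\le b\,\mathrm{tr}\{(ER^2-I)H^2\}. \tag{A.6}$$

The norm $\|R\|$ is stochastically at most $C\|M_1\|\,\|M_2^{-1}\|$. Here $M_1$ is the moment matrix of $h$ standard normal cases, and $M_2$ is that of the last $h-m$ of them. If the latter have mean $\bar g$ and covariance $S_2$, then
$$\|M_2^{-1}\|\le(1+\|\bar g\|)^2\max(1,\|S_2^{-1}\|).$$
Lemma A.4 thus gives $E\|R\|^4\le C$ and $P(\|R\|>C)\le Ce^{-cn}$.

In the order of positive semidefinite matrices, $R^2-I\le2\|R\|^2A$ and $A\le I$. Exchangeability gives $EA=(m/h)I$. Splitting the expectation at $\|R\|=C$, we obtain
$$ER^2-I\le C(m/h+e^{-cn})I\le C(m/n)I.$$
By (A.6), $\mathcal I\le Cm\|H\|_F^2$. The total variation distance is at most half the integral of $\sqrt{\mathcal I}$ along the segment. ∎

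**Proof of Theorem 3.1:** A random set of $m$ rows contains an altered row with probability at most $km/n$. This gives the second bound.

For the third, put $w=(\lambda+p\sqrt k)/n$. We may assume that $w\sqrt m$ is small, so that $k/n$, $\lambda/n$ and $p/n$ are small. By equivariance take $\mu=0$ and $\Sigma=I$. If $J$ omits $j$ cases, then
$$M(X_J)-M(X)=\frac1{n-j}\Big[j\{M(X)-I\}-\sum_{i\notin J}(\tilde X_i\tilde X_i^T-I)\Big].$$

Apply (A.4) with $t=C\lambda$ to the whole sample and to every set of $k$ or $2k$ cases. Apply (A.5) to the whole sample. Except with probability $C/n$, we have $\|M(X)-I\|\le1/2$ and $\|M(X_J)-M(X)\|_F\le Cw$ for all $J$ of size $n-k$ or $n-2k$. On this event $d(X_J,X)\le Cw$ for all these $J$.

Let $J_1=\{1,\ldots,n-k\}$. Lemma A.1 gives $d(X'_{\hat J},X_{J_1})\le Cw$ on the same event. By Lemma A.5, the conditional law of $Y$ is then within $Cw\sqrt m$ of $Q_{X_{J_1}}$ in total variation. The average of $Q_{X_{J_1}}$ is the law of $Y^\circ$. Since $1/n\le w$, the theorem follows. ∎

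**Proof of Theorem 3.2:** If $p^2<k$, the result follows from Theorem 2.2. Suppose $p^2\ge k$. Fix a cleaning, and let $\Delta$ be its largest total variation error when at most $k$ fixed rows are given fixed values. The proof of (A.3) used only such contaminations, and (A.3) settles bounded $n$. So we may assume that $n$ is large and $\Delta$ is small.

Let $q=\min(p,n)$. Append $p-q$ independent standard normal columns to a $q$-variate input, and delete them from the output. This gives a cleaning in dimension $q$ with error at most $\Delta$. We work in this dimension with $\mu=0$, and let $Y$ be the output on the clean sample $X$.

We shall bound the mean of a correlation $U$ between output and input, first from below and then from above.

*Step 1: A prior distribution.* Put $\kappa=40\max(m,q)$. Let $\Sigma=(\kappa-1)(G^TG)^{-1}$, where $G$ is a $(\kappa+q)\times q$ standard normal matrix. This inverse Wishart distribution has mean $\bar\Sigma=I$. For symmetric $V$, its standard covariance formula is
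$$\mathrm{var}\langle V,\Sigma\rangle=\frac{2\{(\mathrm{tr}V\bar\Sigma)^2+(\kappa-1)\mathrm{tr}(V\bar\Sigma V\bar\Sigma)\}}{\kappa(\kappa-3)}. \tag{A.7}$$
The posterior distribution has the same form, with $\kappa$ replaced by $\kappa+n$ and with mean
$$\bar\Sigma_X=\frac{(\kappa-1)I+X^TX}{\kappa+n-1}.$$
From (A.7) and Lemma A.4,
$$E\|\Sigma-I\|_F^2\ge q^2/\kappa,\qquad E\|\Sigma\|^8\le C,\qquad E\|\Sigma-I\|^4\le C(q/\kappa)^2. \tag{A.8}$$

*Step 2: The output is correlated with the input.* Define
$$S=Y^TY/m,\qquad r=q/\sqrt m,\qquad\nu=\|S-I\|_F/r.$$
The trace norm of $S-I$ is at most $\nu q\sqrt{q/m}$. If $m<q$ it is also at most $(\nu+2)q$, because $S$ has rank at most $m$. Hence, for every possible output,
$$|\langle S-I,\Sigma-I\rangle|\le(1+\nu)\xi,\qquad\xi=2q\min(1,\sqrt{q/m})\,\|\Sigma-I\|. \tag{A.9}$$
By (A.8), $(E\xi^4)^{1/4}\le Cq^2/\kappa$.

Suppose first that $Y^\circ$ is used in place of $Y$. The inner product in (A.9) then has mean at least $q^2/\kappa$, and $E\nu^4\le C$ by (A.4) and (A.8). By Hölder's inequality, restricting the inner product to $\{\nu\le b\}$ changes its mean by at most $Cb^{-2}q^2/\kappa$. Fix a constant $b\ge1$ that makes this at most $q^2/(4\kappa)$.

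Returning from $Y^\circ$ to $Y$ changes the restricted mean by at most $2\Delta(1+b)E\xi$. This is at most $q^2/(4\kappa)$ because $\Delta$ is small. Thus the matrix
$$V=(S-I)1\{\nu\le b\}/(br)$$
satisfies $\|V\|_F\le1$ and $E\langle V,\Sigma-I\rangle\ge cq\sqrt m/\kappa$.

Now put
$$U=\langle V,X^TX-n\Sigma\rangle=(\kappa-1)\langle V,\Sigma-I\rangle+(\kappa+n-1)\langle V,\bar\Sigma_X-\Sigma\rangle.$$
Given $X$, the output is independent of $\Sigma$. So the last term has mean zero, and by the posterior form of (A.7) its second moment is at most $Cn$. Using (A.9) for the other term, we obtain
$$EU\ge cq\sqrt m,\qquad EU^2\le C(q^2m+n). \tag{A.10}$$

*Step 3: Any $k$ cases are nearly independent of the output.* In this step and the next we condition on $\Sigma$. Write $X_i=\Sigma^{1/2}g_i$ and
$$v_i=\langle A,g_ig_i^T-I\rangle,\qquad A=\Sigma^{1/2}V\Sigma^{1/2}/\|\Sigma\|.$$
Then $\|A\|_F\le1$ and $U=\|\Sigma\|\sum_iv_i$.

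Let $B=\lceil n/k\rceil$, and set $v_i=0$ for $n<i\le kB$. Divide these $kB$ indices into $k$ groups of size $B$. From group $j$ choose an index $I_j$ uniformly, independently of everything else.

Conditioning on the indices and on the values of the selected rows produces a permitted contamination. The joint law of the indices, the selected rows and $Y$ is therefore within $\Delta$ of a reference law, in which $Y$ is replaced by an independent clean sample $Y^\circ$.

Under the reference law, given $Y^\circ$ and the indices, the $v_{I_j}$ are independent centered Gaussian quadratic forms. Since $\|A\|_F\le1$, they have uniformly exponential tails. Choose $\tau=CL$ so that $P(|v_{I_j}|>\tau)$ and $E[|v_{I_j}|1\{|v_{I_j}|>\tau\}]$ are both at most $n^{-4}$ under this conditional law.

Let $\bar v_i$ be $v_i$ clipped to $[-\tau,\tau]$, and let $Z=\sum_j\bar v_{I_j}$. Put $z=C\tau\sqrt{kL}$, and let $\bar Z$ be $Z$ clipped to $[-3z,3z]$. Under the reference law, Hoeffding's inequality gives $P(|Z|>z)\le n^{-4}$, and so $|E\bar Z|\le Czn^{-3}$. With $\delta=\Delta+n^{-3}$, it follows that under the true law
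$$P(|Z|>z)\le\delta,\qquad E\bar Z\le Cz\delta,\qquad P\big(\max_j|v_{I_j}|>\tau\big)\le\delta. \tag{A.11}$$

*Step 4: An upper bound for the correlation.* Given $(X,Y)$, the variable $Z$ is again a sum of independent bounded terms. Its conditional mean is $W=B^{-1}\sum_i\bar v_i$. Hoeffding's inequality gives
$$P(|Z-W|>z\mid X,Y)\le n^{-4}. \tag{A.12}$$
Hence $P(|W|>2z)\le2\delta$.

Let $a$ be the number of indices with $|v_i|>\tau$. The conditional probability of selecting at least one of them is at least $1-e^{-a/B}\ge\min(1,a/B)/2$. So (A.11) gives
$$E\min(1,a/B)\le2\delta. \tag{A.13}$$

Finally, apply (A.4) to each nonempty set $J$ of cases, with $t=C|J|L$. Except with probability $n^{-3}$,
$$\Big\|\sum_{i\in J}(g_ig_i^T-I)\Big\|_F\le C\big(q\sqrt{|J|}+|J|L\big)\qquad\text{for all }J. \tag{A.14}$$

Let $\mathcal G$ be the event that $|W|\le2z$, $a\le B$ and (A.14) all hold. It is determined by $(X,Y)$, and $P(\mathcal G^c)\le C\delta$. On $\mathcal G$, (A.12) gives
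$$|E(\bar Z\mid X,Y)-W|\le k\tau n^{-4}\le z\delta.$$
Together with (A.11) and $|\bar Z|\le3z$, this yields $E(W1_{\mathcal G})\le Cz\delta$. Also $E(a1_{\mathcal G})\le2B\delta$ by (A.13). On $\mathcal G$,
$$\sum_iv_i\le BW+\sum_{i:\,v_i>\tau}v_i\le BW+C(q\sqrt a+aL).$$
Consequently
$$E(U1_{\mathcal G}\mid\Sigma)\le C\|\Sigma\|\big(Bz\delta+q\sqrt{B\delta}+B\delta L\big). \tag{A.15}$$

*Step 5: Comparison of the bounds.* Average (A.15) over the prior. Bound $E(U1_{\mathcal G^c})$ by the Cauchy–Schwarz inequality and the second part of (A.10). Since $B\le2n/k$, the first part of (A.10) gives
$$q\sqrt m\le C\Big\{\frac{\delta nL^{3/2}}{\sqrt k}+q\sqrt{\frac{\delta n}{k}}+q\sqrt{\delta m}+\sqrt{\delta n}\Big\}.$$
One of the four terms must be at least a constant multiple of the left side. Hence
$$\delta\ge c\min\Big\{\frac{q\sqrt{km}}{nL^{3/2}},\ \frac{km}{n},\ 1,\ \frac{q^2m}{n}\Big\}.$$

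The last entry can be dropped because $q^2\ge k$. The minimum is at least $1/(nL^{3/2})$, so for large $n$ we may replace $\delta$ by $\Delta$.

If $p\le n$, this is (3.3), because $k+p\sqrt k\le2p\sqrt k$. If $p>n$, the first entry equals $\sqrt{km}/L^{3/2}$, which is at least $c\min(1,km/n)$. So (3.3) follows in this case too. ∎
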